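# Removing the Factor of Two from Fully Private Grouped Matrix Multiplication for Dense Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fully private grouped matrix multiplication (FPGMM), a master retrieves a set $\mathcal S$ of products between two matrix libraries from $N$ workers. No $T$ workers may learn anything about $\mathcal S$, including its size. With one multiplication per worker, the scheme of Tauz and Dolecek has recovery threshold $2|\mathcal S|+2T-1$. For libraries of $L$ matrices and every field of size at least a constant times $L^2+N$, we achieve
$$|\mathcal S|+T+O(L^{9/5}\log L)$$
for every $\mathcal S$, with one multiplication per worker and no partitioning of the matrices. When $|\mathcal S|+T\le L^2$, this matches, up to the last term, the worst-case optimum of linear schemes with unlimited worker computation. For libraries of any size and fields of size at least $4N^2$, we achieve $(1+o(1))|\mathcal S|$ whenever the request has at least $\nu^{1.62}$ products among $\nu\to\infty$ matrices of each library and $T\le\nu$. We also show that one-multiplication linear schemes that tolerate $2N/3$ stragglers need $|\mathcal S|+\Omega(L^{4/3})$ answers on some request. The achievability results are asymptotic and have large constants.

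## I. Introduction and Motivation

Coded computation lets a master finish a distributed matrix multiplication without waiting for slow workers, known as *stragglers*. Its main figure of merit is the *recovery threshold*, the number of answers that always suffices. When every worker multiplies one pair of coded matrices, two kinds of request are well understood. If the master wants all products between two lists, polynomial codes need one answer per product [2]. If it wants $K$ products of unrelated pairs, then $2K-1$ answers suffice, and linear codes with enough workers cannot do better [3], [4]. Cross-subspace alignment (CSA) codes reduce this factor of two to $1+1/r$, at the price of $r$ multiplications per worker [5]. Related codes also hide the requested indices [6], [7] or the data [9], [10].

Tauz and Dolecek [1] introduced *fully private grouped matrix multiplication* (FPGMM). Here the request $\mathcal S$ is an arbitrary bipartite graph between two libraries, and both its edges and their number are hidden from any $T$ workers. Without partitioning, their scheme has threshold $(1+1/r)|\mathcal S|+2T-1$ at $r=1$; larger $r$ is obtained by partitioning. The scheme treats the requested products as unrelated, and the paper closes by proposing to exploit the fact that one matrix may occur in many of them. Their earlier flexible CSA codes [8] do so without privacy. Those codes are within a factor of $2$ of the cut-set bound $|\mathcal S|$ under certain conditions, and reach $1.7$ in simulations.

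The question matters most under the uniform prior on $\mathcal S$ assumed in [1]. A typical request then contains half of all products, so a factor of two costs as much as downloading everything. To our knowledge, no scheme with one multiplication per worker was known to approach $|\mathcal S|$ on such requests for an arbitrary number of stragglers, even without privacy.

We show that density alone removes the factor of two, whatever the pattern of the request. For two libraries of $L$ matrices and a large enough field, the threshold is $|\mathcal S|+T+O(L^{9/5}\log L)$. A second scheme does not depend on the library sizes. It approaches $|\mathcal S|$ for all requests with at least $\nu^\sigma$ products among $\nu$ matrices per side, if $T\le\nu$ and $\sigma$ exceeds the golden ratio. Such requests need not contain any large complete block.

The main idea is to encode one library with functions of degree much smaller than $|\mathcal S|$. Each desired matrix then appears together with interference. We arrange for this interference to have low dimension on large sets of points, so that the master can learn it with a few extra evaluations and subtract it.

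Several ingredients come from earlier work. The use of coordinate subsets and their complements follows the double product construction of Cohn, Kleinberg, Szegedy and Umans [11]. Functions that are constant on group orbits come from locally recoverable codes [12], [13]. Multiplying secret shares on curves is due to Chen and Cramer [14]. Masking only one factor, and cancelling interference with a few hints, are ideas from private information retrieval [15], [16]. Alman and Vassilevska Williams [17] recently obtained polynomial savings for arbitrary sets of entries of a thin matrix product. Their result is similar in spirit, but it concerns running time, and we do not use it.

Section II gives the model, and Section III gives an example. Section IV states the results, Section V constructs the schemes, and Section VI concludes. The Appendix proves the interpolation lemma and the lower bounds.

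*Notation:* $[n]=\{1,\dots,n\}$, and logarithms are to base $2$. For $z\in\mathbb F_2^\mu$ and $J\subseteq[\mu]$, $z_J$ is the restriction of $z$ to $J$.

## II. System Model and Preliminaries

We use the setting of [1]. Each of $N$ workers stores $\mathbf A_1,\dots,\mathbf A_{L_A}$ and $\mathbf B_1,\dots,\mathbf B_{L_B}$ in $\mathbb F_q^{\alpha\times\alpha}$. The request $\mathcal S$ is a uniformly random nonempty subset of $[L_A]\times[L_B]$, independent of the libraries. The master wants $\mathbf A_i\mathbf B_j$ for all $(i,j)\in\mathcal S$. A *linear scheme* has three phases.

- **Encoding Phase:** From $\mathcal S$ and private randomness, the master forms a query $\mathbf Q_g\in\mathbb F_q^{L_A\times L_B}$ for each worker $g\in[N]$.
- **Query and Computation:** Worker $g$ returns $\mathbf U_g=\sum_{i,j}\mathbf Q_g[i,j]\,\mathbf A_i\mathbf B_j$.
- **Reconstruction:** The master obtains each desired product as a linear combination of the answers received. The scalar coefficients do not depend on the libraries.

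In a *one-product scheme*, the query is a pair of vectors $(a_i(g))_i$ and $(b_j(g))_j$, and the answer is the single product
$$\mathbf U_g=\Big(\sum_i a_i(g)\mathbf A_i\Big)\Big(\sum_j b_j(g)\mathbf B_j\Big).$$

A scheme is *$T$-private* if
$$I(\mathcal S;\ \text{queries sent to }\mathcal T,\ \mathbf A_{[L_A]},\mathbf B_{[L_B]})=0\quad\text{for all }\mathcal T\subseteq[N],\ |\mathcal T|\le T. \tag{1}$$
Equivalently, the queries of any $T$ workers have the same distribution for every request. As in [1], the workers do not observe when the master stops listening.

A scheme has *recovery threshold* $R(\mathcal S)$ if any $R(\mathcal S)$ answers suffice for $\mathcal S$, for every outcome of the master's randomness. If $R(\mathcal S)>N$, decoding is not promised, but (1) must still hold. The normalized download cost (NDC) is $R(\mathcal S)/|\mathcal S|$. When $\alpha\gg L_A,L_B$, a one-product scheme has normalized computational complexity (NCC) $O(1/|\mathcal S|)$.

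Our building block is an interpolation lemma. A *cube* is a set of $2^\mu$ evaluation points labeled by $\mathbb F_2^\mu$. Two points are *$J$-equivalent* if they lie in the same cube and their labels agree on $J$.

**Lemma 1.** *Let $\mu,M\ge1$ and $q\ge 2^{\mu+1}M$. There are $M$ disjoint cubes and, for each $J\subseteq[\mu]$ and integer $w\ge0$, a linear space $\mathcal L_J(w)$ of $\mathbb F_q$-valued functions on their union, such that the following hold. Write $\mathcal L(w)=\mathcal L_{[\mu]}(w)$.*

1. *$\mathcal L_J(w)\subseteq\mathcal L(w)$, and every function in $\mathcal L_J(w)$ takes equal values at $J$-equivalent points.*
2. *If $w\ge\mu+e2^{-|J|}$, then any values at any $e$ pairwise $J$-inequivalent points are attained by some function in $\mathcal L_J(w)$.*
3. *The product of a function in $\mathcal L(w)$ and one in $\mathcal L(w')$ lies in $\mathcal L(w+w')$.*
4. *A function in $\mathcal L(w)$ is linearly determined by its values at any $w2^\mu+1$ points.*

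The proof is in Appendix A. In characteristic two, the cubes are additive cosets in $\mathbb F_q$, and $\mathcal L(w)$ consists of the polynomials of degree at most $w2^\mu$.

## III. Illustrative Example and Discussion

Let $q$ be a large power of two, $L_A=15$ and $L_B=4\cdot16^3$. Choose an additive subgroup $\Gamma=\Gamma_1\oplus\dots\oplus\Gamma_4$ of $\mathbb F_q$ with $|\Gamma_c|=16$, and four distinct cosets $\theta_c+\Gamma$. Put
$$\pi_c(x)=\prod_{z\in\Gamma:\ z_c=0}(x+z).$$
This polynomial has degree $16^3$. On any coset, $\pi_c(\theta+z)$ depends only on the component $z_c$ and determines it.

Number the nonzero elements of each $\Gamma_c$ from $1$ to $15$. Choose a matrix polynomial $\mathbf F_c$ of degree at most $15$ such that $\mathbf F_c(\pi_c(\theta_c+z))$ equals $\mathbf A_i$ when $z_c$ is the $i$th element, and equals $\mathbf 0$ when $z_c=0$. Define
$$\widehat{\mathbf A}(x)=\sum_{c=1}^4\mathbf F_c(\pi_c(x)).$$
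It has degree at most $15\cdot16^3=L_AL_B/4$ and does not depend on $\mathcal S$.

Split $\theta_c+\Gamma$ into cosets of $\Gamma_c$. This gives $L_B$ sets of $16$ points, one for each $j\in[L_B]$. On the set of $j$, three of the four summands of $\widehat{\mathbf A}$ are constant. Its values there are therefore
$$\mathbf Z_j,\quad \mathbf A_1+\mathbf Z_j,\quad\dots,\quad\mathbf A_{15}+\mathbf Z_j$$
for some matrix $\mathbf Z_j$. From this set, the master selects the first point and the points with $(i,j)\in\mathcal S$.

The master then draws $b_j$ uniformly among the polynomials of degree less than $|\mathcal S|+L_B+T$ that equal $1$ at the points selected for $j$ and $0$ at all other selected points. The values of the $b_j$ at any $T$ further points are uniform, which gives privacy.

Each worker evaluates $\widehat{\mathbf A}(x)\sum_jb_j(x)\mathbf B_j$ at its own point outside the four cosets. Interpolation yields $(\mathbf A_i+\mathbf Z_j)\mathbf B_j$ and $\mathbf Z_j\mathbf B_j$, whose difference is the desired product. The threshold is
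$$|\mathcal S|+T+L_B+L_AL_B/4 .$$
For any request containing half of the products, this is $200704+T$. The one-product scheme of [1] needs $245759+2T$.

The four summands act like four CSA groups, but they are added *before* the multiplication. With $\kappa$ summands the last term would be $L_AL_B/\kappa$, but $L_B$ would have to exceed $L_A^{\kappa-1}$. The general scheme avoids this by letting the summands depend on overlapping sets of coordinates. The interference $\mathbf Z_j$ is then no longer constant, but its dimension stays small.

## IV. Main Results

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $L=\min\{L_A,L_B\}\ge2$, $0\le T\le N$ and $q\ge C_0(L_AL_B+N)$. There is a $T$-private one-product scheme such that every request has*
$$R(\mathcal S)\le|\mathcal S|+T+C_0\,L_AL_B\,\frac{\log L}{L^{1/5}} .$$

For the next result, let $\nu_A$ and $\nu_B$ be the numbers of matrices of the two libraries that occur in $\mathcal S$.

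**Theorem 2.** *Fix $0<\delta<1$ and $\sigma>1/\delta$. There are $\varepsilon>0$ and $\nu_0$ with the following property. For all $L_A,L_B$, all $0\le T\le N$ and all $q\ge4N^2$, there is a $T$-private one-product scheme with $R(\mathcal S)\le2|\mathcal S|+2T-1$ for every request, and with*
$$R(\mathcal S)\le(1+\nu^{-\varepsilon})|\mathcal S|$$
*whenever some integer $\nu\ge\max\{\nu_A,T,\nu_0\}$ satisfies*
$$|\mathcal S|\ge\nu^\sigma\qquad\text{and}\qquad|\mathcal S|\ge\nu^\delta\nu_B. \tag{2}$$

If $\frac{1+\sqrt5}2<\sigma<2$, we may take $\delta=\sigma-1$. When $\nu_B\le\nu$, condition (2) then reduces to $|\mathcal S|\ge\nu^\sigma$. In particular, $\sigma=1.62$ is allowed.

**Theorem 3.**

*(a) Let $1\le K\le L_AL_B$. If a $T$-private linear scheme has threshold $R\le N$ on all requests of size $K$, then $R\ge\min\{K+T,\ L_AL_B\}$.*

*(b) Let $\mathcal S$ consist of three complete $n\times n$ blocks with disjoint rows and disjoint columns. If a one-product scheme, private or not, has threshold $R\le N/3$ on $\mathcal S$, then $R\ge|\mathcal S|+n^{4/3}$.*

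Polynomial codes [2] recover all products from $L_AL_B$ answers using fixed queries. Together with Theorems 1 and 3(a), this gives the following.

**Corollary 1.** *Let $N\ge L_AL_B$, and let $L$ and $q$ be as in Theorem 1. Among $T$-private linear schemes, the optimal worst-case threshold for requests of size $K$ is*
$$\min\{K+T,\ L_AL_B\}+O\big(L_AL_B\,L^{-1/5}\log L\big).$$
*The same formula holds among one-product schemes.*

**Remark 1.** Under the uniform prior, $|\mathcal S|=(\frac12+o(1))L_AL_B$ with high probability. If $L\to\infty$ and $T=o(L_AL_B)$, Theorem 1 gives NDC $1+o(1)$, and the responding workers perform $1+o(1)$ multiplications per desired product. In [1], these two quantities are about $1+1/r$ and $r+1$. For typical requests, the trade-off between download and computation therefore disappears to first order.

**Remark 2.** Theorem 2 does not rely on complete blocks inside $\mathcal S$. Include each pair of $[\nu]\times[\nu]$ independently with probability $\nu^{\sigma-2}$, where $\sigma<2$. The expected number of complete $e\times e$ blocks is at most $\nu^{2e-(2-\sigma)e^2}$, which tends to zero for any fixed $e>2/(2-\sigma)$. Some density assumption is needed, since a matching requires $\min\{N,2|\mathcal S|-1\}$ answers in a one-product scheme [3].

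**Remark 3.** In Theorem 1, the coefficients applied to the smaller library do not depend on the request. Each worker therefore needs to store only one coded matrix from that library.

## V. Achievable Scheme: Proof of Theorems 1 and 2

### A. General Scheme

The scheme uses an integer $h\ge1$ and sets $J_0,J_1,\dots,J_\kappa\subseteq[\mu]$, all of size $\lambda$, such that
$$\sum_{c'\in\{0,\dots,\kappa\}\setminus\{c\}}2^{|J_c\cap J_{c'}|}\ \le\ \rho\ \le\ 2^{\lambda-1}\qquad\text{for all }c\in[\kappa]. \tag{3}$$
We choose these parameters in Sections V-C and V-D. We call the elements of $[\kappa]$ *colors*.

Let $\mathcal I_c$ be the span of the functions $\mathbb F_2^{J_c}\to\mathbb F_q$ that depend only on the coordinates in $J_c\cap J_{c'}$ for some $c'\in\{0,\dots,\kappa\}\setminus\{c\}$. This space will contain the interference. By (3), its dimension $\rho_c$ is at most $\rho$. An *information set* is a set of $\rho_c$ positions whose values determine every function in $\mathcal I_c$.

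**Lemma 2.** *$\mathcal I_c$ has $\ell=\lfloor2^{\lambda-1}/\rho\rfloor$ pairwise disjoint information sets.*

*Proof.* For $X\subseteq\mathbb F_2^{J_c}$, let $\operatorname{rk}X$ be the dimension of the restriction of $\mathcal I_c$ to $X$. This is a matroid rank function whose bases are the information sets. By Edmonds' base packing theorem [19], there are $\ell$ disjoint bases if and only if $\ell(\rho_c-\operatorname{rk}X)\le2^\lambda-|X|$ for all $X$.

The space $\mathcal I_c$ is invariant under translations, so every translate of a basis is a basis. A random translate meets $X$ in $\rho_c|X|2^{-\lambda}$ positions on average. Hence $\operatorname{rk}X\ge\rho_c|X|2^{-\lambda}$, and
$$\ell(\rho_c-\operatorname{rk}X)\le\ell\rho_c2^{-\lambda}(2^\lambda-|X|)\le2^\lambda-|X|.\qquad\blacksquare$$

#### 1) Encoding Phase

Apply Lemma 1 and reserve $h$ cubes for each color. Choose distinct worker points $x_1,\dots,x_N$ in further cubes.

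A *face* of color $c$ is a subset of a cube of color $c$ obtained by fixing all coordinates outside $J_c$. Its points are indexed by their *positions* $z_{J_c}\in\mathbb F_2^{J_c}$. There are $\kappa h2^{\mu-\lambda}$ faces, and they are pairwise disjoint.

For each color, fix $\ell$ disjoint information sets. They occupy at most half of the positions. Take a set of at most $2^{\lambda-1}$ *tags*, each naming an index $i\in[L_A]$. One index may have several tags. For each color, place the tags on distinct positions outside the information sets. Every face now carries one copy of each tag and $\ell$ information sets.

The master covers $\mathcal S$ by *visits*. A visit of $j\in[L_B]$ selects:

- one face;
- one of the information sets on that face;
- for some pairs $(i,j)\in\mathcal S$, a point $P_{i,j}$ of that face that carries a tag of $i$.

Every pair of $\mathcal S$ must be served by exactly one visit, and no point may be selected twice. We say that $j$ *owns* the points selected by its visits. If there are $v$ visits, the set $\mathcal P$ of selected points satisfies
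$$|\mathcal P|\le|\mathcal S|+\rho v .$$

Put
$$w_A=\mu+h,\qquad w_B=\mu+\lceil(|\mathcal P|+T)2^{-\mu}\rceil .$$
The cubes of color $c$ contain $h2^\lambda$ classes of $J_c$-equivalent points. By Lemma 1(2), for each $i\in[L_A]$ there is $a_{i,c}\in\mathcal L_{J_c}(w_A)$ with the following values on these cubes: $1$ at the points carrying a tag of $i$, and $0$ at all others. Define
$$a_i=a_{i,0}+\sum_{c=1}^{\kappa}a_{i,c}\ \in\mathcal L(w_A).$$
In the *unmasked* version, $a_{i,0}=0$. In the *masked* version, the $a_{i,0}$ are independent and uniform in $\mathcal L_{J_0}(w_A)$.

For each $j\in[L_B]$, the master independently draws $b_j$ uniformly from the functions in $\mathcal L(w_B)$ that equal $1$ at the points owned by $j$ and $0$ on the rest of $\mathcal P$. Such functions exist by Lemma 1(2).

#### 2) Query and Computation

Worker $g$ receives only the values $a_i(x_g)$ and $b_j(x_g)$. It returns $\mathbf C(x_g)$, where
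$$\mathbf C=\widehat{\mathbf A}\,\widehat{\mathbf B},\qquad\widehat{\mathbf A}=\sum_ia_i\mathbf A_i,\qquad\widehat{\mathbf B}=\sum_jb_j\mathbf B_j .$$

#### 3) Reconstruction

Every entry of $\mathbf C$ lies in $\mathcal L(w_A+w_B)$. By Lemma 1(4), any $(w_A+w_B)2^\mu+1$ answers linearly determine $\mathbf C$ on $\mathcal P$.

Consider a visit of $j$ to a face of color $c$, with information set $H$. For $c'\ne c$, including $c'=0$, the function $a_{i,c'}$ depends within each cube only on the coordinates in $J_{c'}$. On the face, it therefore depends only on those in $J_c\cap J_{c'}$. Hence all entries of
$$\mathbf Z=\sum_i\sum_{c'\ne c}a_{i,c'}\mathbf A_i,$$
restricted to the face, lie in $\mathcal I_c$. Since $H$ carries no tags, we have
$$\mathbf C(P)=\mathbf Z(P)\mathbf B_j\quad(P\in H),\qquad\mathbf C(P_{i,j})=\big(\mathbf A_i+\mathbf Z(P_{i,j})\big)\mathbf B_j$$
for each pair $(i,j)$ served by the visit.

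Because $H$ is an information set, there are scalars $\gamma_P$ such that $f(P_{i,j})=\sum_{P\in H}\gamma_Pf(P)$ for all $f\in\mathcal I_c$. Therefore
$$\mathbf A_i\mathbf B_j=\mathbf C(P_{i,j})-\sum_{P\in H}\gamma_P\,\mathbf C(P).$$
Substituting the values of $w_A$ and $w_B$ gives
$$R(\mathcal S)\le|\mathcal S|+T+\rho v+(2\mu+h+1)2^\mu. \tag{4}$$

### B. Privacy

Let $|\mathcal T|\le T$. By Lemma 1(2), evaluation of $\mathcal L(w_B)$ on $\mathcal P\cup\{x_g:g\in\mathcal T\}$ is surjective. Hence, for every request, the values $b_j(x_g)$ with $j\in[L_B]$ and $g\in\mathcal T$ are independent and uniform. For the functions $a_i$ there are two cases.

- **Unmasked version.** If the $a_i$ and the worker points are chosen without reference to $\mathcal S$, the values $a_i(x_g)$ are constants. Thus (1) holds.
- **Masked version.** Suppose that $T\le2^\lambda$ and that the worker points lie in distinct cubes. Since $w_A\ge\mu+1$, Lemma 1(2) shows that the values $a_{i,0}(x_g)$, $g\in\mathcal T$, are independent and uniform. The whole view of $\mathcal T$ is then uniform on $\mathbb F_q^{(L_A+L_B)|\mathcal T|}$, even if all parameters of the construction depend on $\mathcal S$.

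### C. Parameters for Theorem 1

By transposition we may assume $L=L_A\le L_B$. Let $k$ be the least positive integer with $2^{5k-1}\ge L$, so that $2^{5k}<64L$. If $k<10$, then $L$ is bounded, and polynomial codes satisfy the theorem for a suitable $C_0$. Assume $k\ge10$, and set
$$\mu=9k,\qquad\lambda=5k,\qquad\kappa=2^k,\qquad\rho=4(9k+1)2^{4k}.$$
Then $\rho\le2^{\lambda-1}$.

Let $J$ and $J'$ be independent uniform $5k$-subsets of $[9k]$. Using $\frac12=\frac35\cdot\frac56$, we get
$$\mathbb E\,2^{|J\cap J'|}=\frac{2^{5k}}{\binom{9k}{5k}}\sum_e\binom{5k}{e}\binom{4k}{e}2^{-e}\le\frac{2^{5k}}{\binom{9k}{5k}}\Big(\frac85\Big)^{5k}\Big(\frac{11}6\Big)^{4k}.$$
Here $(8/5)^5(11/6)^4<119$, and
$$(9k+1)\binom{9k}{5k}\ge\Big(\frac{9^9}{5^54^4}\Big)^k>484^k.$$
Since $119/484<1/4$, the expectation is at most $(9k+1)2^{3k}$.

Draw $2\kappa+1$ such sets independently. For each set $J$, form the sum of $2^{|J\cap J'|}$ over the other $2\kappa$ sets. Each sum has mean at most $\rho/2$, so in some outcome their average is at most $\rho/2$. In that outcome at most $\kappa$ sums exceed $\rho$. Keeping $\kappa+1$ of the remaining sets gives (3).

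Use the unmasked version with one tag for each $i\in[L_A]$, and put $h=\lceil L_B2^{-5k}\rceil\le L_B/L$. There are $h2^{5k}\ge L_B$ faces. Give each $j$ its own face and serve all its pairs in one visit, so that $v\le L_B$. The $a_i$ and the worker points do not depend on $\mathcal S$, so the scheme is $T$-private. By (4),
$$R(\mathcal S)-|\mathcal S|-T\le\rho L_B+(18k+h+1)2^{9k}=O(L_BL^{4/5}\log L).$$
We need $M=\kappa h+\lceil N2^{-\mu}\rceil$ cubes, and $2^{\mu+1}M=O(L_AL_B+N)$. This proves Theorem 1. $\blacksquare$

### D. Parameters for Theorem 2

If $|\mathcal S|>N$, the theorem promises no decoding, and the master sends independent uniform queries. If $|\mathcal S|\le N$ and no admissible $\nu$ satisfies (2), it uses the scheme of [1] with $m=n=r=1$. That scheme needs $q\ge|\mathcal S|+N$, has threshold $2|\mathcal S|+2T-1$, and gives any $T$ workers a uniform view. In the remaining case the master uses the masked version as follows. The view is uniform in all three cases, so (1) holds.

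Below, implied constants depend only on $\delta$ and $\sigma$, and $\nu_0$ is sufficiently large.

*The sets.* Fix $\beta$ with $1/\sigma<\beta<\delta$, and put
$$\tau=\frac{\delta-\beta}4,\qquad\lambda=\lceil\log\nu\rceil+2,\qquad\mu=\lceil\lambda/\beta\rceil,\qquad\kappa=\lfloor2^{\tau^2\lambda}\rfloor .$$
A random $\lambda$-subset of $[\mu]$ meets a fixed one in $\lambda^2/\mu\le\beta\lambda$ elements on average. By Hoeffding's inequality for sampling without replacement [20], the intersection exceeds $(\beta+\tau)\lambda$ with probability at most $\exp(-2\tau^2\lambda)<1/\kappa$.

We can therefore choose $J_0,\dots,J_\kappa$ one at a time with all pairwise intersections of size at most $(\beta+\tau)\lambda$. Then (3) holds with
$$\rho=2^{(\beta+2\tau)\lambda}=O(\nu^{\delta-2\tau}).$$

*The tags.* Let $d=\lceil|\mathcal S|/\nu\rceil$. Split the pairs with left index $i$ into as few classes of size at most $d$ as possible, and give each class its own tag of $i$. There are at most $\nu_A+|\mathcal S|/d\le2\nu\le2^{\lambda-1}$ tags. Each pair will be served at a copy of the tag of its class. Put $h=\lceil3d/(\kappa2^{\mu-\lambda})\rceil$, so that there are at least $3d$ faces.

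*The visits.* We treat the right indices in turn and show inductively that each needs at most $1+\log\nu$ visits. Call a face *exhausted* if all $\ell$ of its information sets have been selected. At any stage, the number of exhausted faces is at most
$$\frac{\nu_B(1+\log\nu)}{\ell}=O\big(|\mathcal S|\nu^{-\delta}\cdot\nu^{\delta-2\tau-1}\log\nu\big)\le d .$$
At least $2d$ faces are thus not exhausted.

For an unserved pair $(i,j)$, the copy of its tag has already been selected in fewer than $d$ faces. By averaging, some face that is not exhausted has the tags of more than half of the unserved pairs of $j$ still free. Visit that face and serve those pairs. Since $j$ has at most $\nu$ pairs, $1+\log\nu$ visits suffice. Hence $v\le\nu_B(1+\log\nu)$.

*The threshold.* By (2), the extra terms in (4) satisfy
$$\begin{aligned}
T&\le|\mathcal S|\,\nu^{1-\sigma},&\rho v&=O(|\mathcal S|\,\nu^{-2\tau}\log\nu),\\
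\mu2^\mu&=O(|\mathcal S|\,\nu^{1/\beta-\sigma}\log\nu),\qquad&h2^\mu&\le2^\mu+3d2^\lambda/\kappa=2^\mu+O(|\mathcal S|\,\nu^{-\tau^2}).
\end{aligned}$$
Any positive $\varepsilon<\min\{\tau^2,\ \sigma-1/\beta\}$ therefore works. For large $\nu_0$, the resulting threshold is also below $2|\mathcal S|+2T-1$.

Finally, $T\le\nu\le2^\lambda$, and we give each worker its own cube, as Section V-B requires. We need $M=\kappa h+N$ cubes. Both $h2^\mu$ and $\kappa$ are at most $|\mathcal S|\le N$, so $2^{\mu+1}M\le4N^2$. This proves Theorem 2. $\blacksquare$

### E. System Complexities and Decoding Complexity

Each worker receives $L_A+L_B$ symbols, encodes in $O((L_A+L_B)\alpha^2)$ operations, multiplies once, and returns $\alpha^2$ symbols. These costs are the same as in [1] with $m=n=r=1$. The master computes the decoding coefficients at a cost independent of $\alpha$ and applies them in $O(R|\mathcal S|\alpha^2)$ operations. It never multiplies two data matrices.

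We have not optimized the constants. The parameters of Section V-C take effect only for $L>2^{44}$, although the example in Section III gains at a much smaller size.

## VI. Conclusion

For dense requests over large enough fields, one multiplication per worker is, to first order, as good as unlimited computation among linear FPGMM schemes. No structure in the request and no partitioning of the matrices is needed, and the number of products stays hidden.

Two questions remain open. First, for $L\times L$ libraries, $T\le L$ and sufficiently many workers, the worst-case excess of one-product schemes over $|\mathcal S|$ lies between $\Omega(L^{4/3})$ and $O(L^{9/5}\log L)$, and we do not know its exponent. Second, we do not know whether the golden ratio in Theorem 2 can be replaced by every exponent greater than $1$.

## References

[1] L. Tauz and L. Dolecek, "Fully private grouped matrix multiplication with colluding workers," arXiv:2305.07983, 2023.

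[2] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Polynomial codes: An optimal design for high-dimensional coded matrix multiplication," *NeurIPS*, 2017.

[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding," arXiv:1801.07487, 2018.

[4] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," *AISTATS*, 2019.

[5] Z. Jia and S. A. Jafar, "Cross subspace alignment codes for coded distributed batch computation," arXiv:1909.13873, 2019.

[6] Q. Yu and A. S. Avestimehr, "Entangled polynomial codes for secure, private, and batch distributed matrix multiplication: Breaking the 'cubic' barrier," arXiv:2001.05101, 2020.

[7] J. Zhu and S. Li, "A systematic approach towards efficient private matrix multiplication," *IEEE J. Sel. Areas Inf. Theory*, 2022.

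[8] L. Tauz and L. Dolecek, "Variable coded batch matrix multiplication," arXiv:2105.06162, 2021.

[9] R. G. L. D'Oliveira, S. El Rouayheb, and D. Karpuk, "GASP codes for secure distributed matrix multiplication," *IEEE Trans. Inf. Theory*, 2020.

[10] R. G. L. D'Oliveira, G. Gaggero, A. Jaramillo Gil, H. H. López, C. Martínez-Reyes, and D. Vaghasiya, "Function tables for secure distributed matrix multiplication," arXiv:2609.08154, 2026.

[11] H. Cohn, R. Kleinberg, B. Szegedy, and C. Umans, "Group-theoretic algorithms for matrix multiplication," *FOCS*, 2005.

[12] I. Tamo and A. Barg, "A family of optimal locally recoverable codes," *IEEE Trans. Inf. Theory*, 2014.

[13] K. Haymaker, B. Malmskog, and G. L. Matthews, "Locally recoverable codes with availability $t\ge2$ from fiber products of curves," *Adv. Math. Commun.*, 2018.

[14] H. Chen and R. Cramer, "Algebraic geometric secret sharing schemes and secure multi-party computations over small fields," *CRYPTO*, 2006.

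[15] R. Freij-Hollanti, O. Gnilke, C. Hollanti, and D. Karpuk, "Private information retrieval from coded databases with colluding servers," arXiv:1611.02062, 2016.

[16] H. Corrigan-Gibbs and D. Kogan, "Private information retrieval with sublinear online time," *EUROCRYPT*, 2020.

[17] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783, 2026.

[18] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed., Springer, 2009.

[19] J. Edmonds, "Lehman's switching game and a theorem of Tutte and Nash-Williams," *J. Res. Nat. Bur. Standards B*, 1965.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[21] G. Petridis, "New proofs of Plünnecke-type estimates for product sets in groups," *Combinatorica*, 2012.

[22] C. Lecouvey, "Plünnecke and Kneser type theorems for dimension estimates," *Combinatorica*, 2014.

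## Appendix

### A. Proof of Lemma 1

We use standard facts on function fields from [18]. We first construct a Galois extension $F/\mathbb F_q(t)$ with full constant field $\mathbb F_q$ such that:

- its group is $\Gamma\cong\mathbb F_2^\mu$;
- its genus $\mathfrak g$ satisfies $2\mathfrak g-2<\mu2^\mu$;
- at least $M$ places $t=t_0$ with $t_0\in\mathbb F_q$ split completely.

*Even $q$.* Let $\Gamma\subseteq\mathbb F_q$ be an additive subgroup of order $2^\mu$. It acts on $F=\mathbb F_q(x)$ by translations. The fixed field is generated by $t=\prod_{z\in\Gamma}(x+z)$. The genus is zero, and each of the $q2^{-\mu}$ cosets of $\Gamma$ is a completely split fiber.

*Odd $q$.* For distinct $\theta_1,\dots,\theta_\mu\in\mathbb F_q$, let
$$F=\mathbb F_q\big(t,\sqrt{t-\theta_1},\dots,\sqrt{t-\theta_\mu}\big).$$
No nonempty product of distinct $t-\theta_e$ is a square in $\overline{\mathbb F}_q(t)$. Hence the group is $\mathbb F_2^\mu$ and the constant field is $\mathbb F_q$. Ramification is tame, has index two, and occurs exactly over $\theta_1,\dots,\theta_\mu$ and $\infty$. The Hurwitz formula gives $2\mathfrak g-2=(\mu-3)2^{\mu-1}$.

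The place $t=t_0$ splits completely if every $t_0-\theta_e$ is a nonzero square. For uniformly random distinct $\theta_e$, this has probability
$$\prod_{e=0}^{\mu-1}\frac{(q-1)/2-e}{q-e}\ \ge\ 2^{-\mu}\Big(1-\frac{\mu(\mu+1)}{2(q-\mu)}\Big)\ \ge\ 2^{-\mu-1},$$
because $q\ge2^{\mu+1}\ge\mu^2+2\mu$. Some choice of the $\theta_e$ therefore gives at least $q2^{-\mu-1}\ge M$ split places.

*The spaces.* The cubes are the fibers over $M$ split places. The group $\Gamma$ acts simply transitively on each fiber, so the choice of a base point labels it by $\mathbb F_2^\mu$.

Let $F_J$ be the fixed field of $\Gamma_J=\{z\in\Gamma:z_J=0\}$. The pole divisor $D_J$ of $t$ in $F_J$ has degree $2^{|J|}$. Let $\mathcal L_J(w)$ be the Riemann–Roch space of $wD_J$, evaluated on the cubes.

The $J$-equivalence classes are the $\Gamma_J$-orbits, which gives property 1. Property 3 is immediate. Property 4 holds because a nonzero function with at most $w2^\mu$ poles has at most $w2^\mu$ zeros.

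For property 2, let $\mathfrak g_J$ be the genus of $F_J$. The Hurwitz formula gives $2^{\mu-|J|}(2\mathfrak g_J-2)\le2\mathfrak g-2$, so $2\mathfrak g_J-2<\mu2^{|J|}$. The $e$ given points lie over distinct rational places $P_1,\dots,P_e$ of $F_J$, and
$$\deg(wD_J-P_1-\dots-P_e)=w2^{|J|}-e\ge\mu2^{|J|}>2\mathfrak g_J-2 .$$
By the Riemann–Roch theorem, the kernel of evaluation at these places has codimension $e$. Evaluation is therefore surjective. $\blacksquare$

### B. Proof of Theorem 3

Fix a request $\mathcal S$ with threshold $R\le N$, and a tuple of queries that has positive probability. Let $\overline{\mathbf Q}_g$ be $\mathbf Q_g$ with its entries in $\mathcal S$ set to zero.

Linear decodability means that any $R$ queries span every matrix supported on $\mathcal S$. To see this, test the decoding identities on libraries in which one $\mathbf A_i$ and one $\mathbf B_j$ are the identity and all other matrices are zero.

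It follows that any $R$ of the $\overline{\mathbf Q}_g$ span at most $R-|\mathcal S|$ dimensions. The same bound holds for all $N$ of them, since any $R-|\mathcal S|+1$ workers lie in a set of $R$ workers. Thus
$$\dim\operatorname{span}\{\mathbf Q_g\}_{g\in[N]}=|\mathcal S|+\dim\operatorname{span}\{\overline{\mathbf Q}_g\}_{g\in[N]}\le R. \tag{5}$$

*Part (a).* Let $s$ be the largest value of the left side of (5), over all requests of size $K$ and all query tuples of positive probability. Then $s\le R$.

In a tuple attaining $s$, choose $e=\min\{T,s\}$ linearly independent queries. Choose also a set $E$ of $e$ matrix positions on which they remain independent. Let $\mathcal S'$ be a request of size $K$ with $|E\setminus\mathcal S'|=\min\{e,\ L_AL_B-K\}$.

By privacy, the same $e$ workers receive the same queries with positive probability under $\mathcal S'$. These queries span at least $|E\setminus\mathcal S'|$ dimensions after their entries in $\mathcal S'$ are set to zero. Applying (5) to $\mathcal S'$ gives
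$$s\ge K+\min\{T,\ s,\ L_AL_B-K\}.$$
Since $K\ge1$, the minimum is not $s$. Hence $R\ge s\ge\min\{K+T,\ L_AL_B\}$. $\blacksquare$

For part (b), vectors in $\mathbb F_q^N$ are multiplied coordinatewise, and $UV$ denotes the span of all products of elements of $U$ and $V$. The next lemma is a linear form of a sumset inequality of Ruzsa. Its proof is that of Petridis [21]; see [22] for versions in fields.

**Lemma 3.** *Let $U,V,W\subseteq\mathbb F_q^N$ be subspaces with $V\ne0$. There is a nonzero $x\in V$ with*
$$\dim(xUW)\le\frac{\dim(UV)\dim(WV)}{\dim V}.$$

*Proof.* Choose a nonzero subspace $X\subseteq V$ that minimizes $\eta=\dim(UX)/\dim X$. Let $w_1,w_2,\dots$ be a basis of $W$, let $W_e$ be the span of its first $e$ elements, and put
$$X_e=\{x\in X:xw_e\in XW_{e-1}\}.$$
Multiplication by $w_e$ maps $X$ onto $XW_e/XW_{e-1}$ with kernel $X_e$. It maps $UX$ onto $UXW_e/UXW_{e-1}$ with a kernel containing $UX_e$. By minimality, $\dim(UX_e)\ge\eta\dim X_e$. Hence
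$$\dim(UXW_e)-\dim(UXW_{e-1})\le\eta(\dim X-\dim X_e)=\eta\big(\dim(XW_e)-\dim(XW_{e-1})\big).$$
Summing over $e$ gives $\dim(UXW)\le\eta\dim(XW)$. Since $\eta\le\dim(UV)/\dim V$ and $XW\subseteq WV$, any nonzero $x\in X$ works. $\blacksquare$

*Part (b).* Regard $a_i=(a_i(g))_g$ and $b_j=(b_j(g))_g$ as vectors in $\mathbb F_q^N$. Decodability implies:

$(*)$ If $\sum_{i,j}c_{ij}a_ib_j$ vanishes at $R$ workers, then $c_{ij}=0$ for all $(i,j)\in\mathcal S$.

For $e=1,2,3$, let $U_e$ and $V_e$ be the spans of the $a_i$ and of the $b_j$ in block $e$. Multiply a nontrivial combination of the $a_i$ in a block by one $b_j$ of that block. By $(*)$, the combination has fewer than $R$ zeros. The same holds for the $b_j$. In particular, $\dim U_e=\dim V_e=n$.

Put $\Delta=R-|\mathcal S|$. By (5), the vectors $a_ib_j$ with $(i,j)\notin\mathcal S$ span at most $\Delta$ dimensions. Thus $\dim(U_eV_{e'})\le\Delta$ whenever $e\ne e'$.

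Lemma 3 applied to $(U_1,V_2,U_3)$ gives a nonzero $x\in V_2$ with $\dim(xU_1U_3)\le\Delta^2/n$. Applied to $(V_1,U_3,xU_1)$, it gives a nonzero $y\in U_3$ with
$$\dim(xyU_1V_1)\le\Delta^3/n^2 .$$
The vector $xy$ is nonzero at more than $N-2R\ge R$ workers. By $(*)$, the $n^2$ vectors $xy\,a_ib_j$ with $(i,j)$ in the first block are linearly independent. Therefore $n^2\le\Delta^3/n^2$, that is, $\Delta\ge n^{4/3}$. $\blacksquare$
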